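# SETS OF DIVERGENCE OF KERNEL-TYPE DENSITY AND FAILURE RATE ESTIMATORS FOR ASSOCIATED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a bounded density $f$ on $[0,1]$, continuous and positive in the interior. Consider the stationary associated sequences with marginal density $f$ and $\sum_k k^{a-1}\mathrm{Cov}(X_1,X_{1+k})<\infty$, where $a>0$, $a\ne3$. Let $f_n$ be a kernel-type estimator with bandwidth of order $n^{-\beta}$, $0<\beta<1$, under mild conditions on the kernel. We show that strong consistency of $f_n(x)$ can fail at every point of a set $S\subset(0,1)$ if and only if $S$ has Hausdorff measure zero in dimension $d=\max(4,a+1)-a/\beta$. For $d\le0$ this means that $S$ is empty. The same holds for the failure rate estimator. For $a=3$ we find the largest possible dimension of $S$. When the covariances decay exponentially and the kernel is Lipschitz, the sets on which the variance of $f_n(x)$ can exceed its i.i.d. order are exactly the Lebesgue null sets. Joint densities are not assumed to exist.

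*Key words and phrases*: Associated sequences, kernel estimators, failure rate, strong consistency, exceptional sets, Hausdorff measure.

## 1. Introduction

Let $X_1,X_2,\dots$ be strictly stationary lifetimes with density $f$, survival function $\bar F$ and failure rate $r=f/\bar F$. Suppose that they are associated, that is, any two bounded coordinatewise nondecreasing functions of finitely many of them have nonnegative covariance (Esary *et al.* (1967)). Write $\rho_k=\mathrm{Cov}(X_1,X_{1+k})$. We study the estimators

$$f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),\qquad r_n(x)=\frac{f_n(x)}{\bar F_n(x)},$$

where $\bar F_n$ is the empirical survival function.

Bagai and Prakasa Rao (1995) treated the strong consistency of $f_n$ and $r_n$ when $\rho_k$ decays exponentially and $nh_n^4\to\infty$. The bandwidth condition comes from a term $O(1/(nh_n^4))$ in their formula for the variance. Their argument passes through a strong law which asks only that $\sum\rho_k<\infty$, but which also needs a uniform bound on derivatives that rescaled kernels do not have. They further state that the optimal bandwidth is the same as for independent data. Since these assertions concern an individual point $x$, one may ask at which points they can fail.

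We answer this for bandwidths of order $n^{-\beta}$, $0<\beta<1$, under the conditions on $K$ and $f$ listed in Section 3. Let $a>0$, $a\neq3$, and put

$$d=\max(4,a+1)-a/\beta. \tag{1.1}$$

Then there is a stationary associated sequence with density $f$ and $\sum k^{a-1}\rho_k<\infty$ for which strong consistency fails at every point of $S\subset(0,1)$ if and only if $S$ has $d$-dimensional Hausdorff measure zero. The set $S$ is otherwise arbitrary. For summable covariances, that is, for $a=1$, the result reads as follows.

| Bandwidth exponent | Sets on which consistency can fail |
|---|---|
| $\beta\le1/4$ | only the empty set |
| $1/4<\beta<1/3$ | the null sets of Hausdorff measure in dimension $4-1/\beta$ |
| $\beta=1/3$ | the Lebesgue null sets |
| $\beta>1/3$ | all subsets of $(0,1)$ |

Here $h_n^d$ has the order of $nh_n^4$. Thus the quantity appearing in the variance formula of Bagai and Prakasa Rao is exactly the gauge that measures the exceptional set. At the transition value $a=3$ we obtain the sharp dimension, but not the full characterization. We also show that, under exponential decay and for Lipschitz kernels, the variance has its i.i.d. order at almost every point, and that this can fail on any prescribed Lebesgue null set.

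Section 2 contains a deviation inequality integrated over $x$. The density estimator is studied in Section 3 and the failure rate estimator in Section 4.

Sufficient conditions for strong consistency under association, with rates, are given by Roussas (1991), Masry (2002), Henriques and Oliveira (2005) and Douge (2007); see also Oliveira (2012). For weakly dependent sequences with polynomial decay, Ragache and Wintenberger (2006) obtain almost sure rates when the decay exponent is at least four, assuming bounded joint densities or a dynamical structure. Viennet (1997) and Dedecker and Merlevède (2017) avoid joint densities by integrating over $x$, as we do, but work with coefficients of $\beta$-type. The negative results of Hall *et al.* (1995) and Gannaz and Wintenberger (2010) concern slower rates in particular models. We know of no earlier description of the sets on which consistency can fail under association. The form of the question is borrowed from Fourier series, where the sets of divergence for continuous functions are the Lebesgue null sets (Carleson (1966), Kahane and Katznelson (1966)).

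## 2. Preliminaries

In this section $\{X_j\}$ is stationary and associated, with finite variance and density $f\le1$. We index it by all the integers; the two-sided extension is again associated. The letter $c$ stands for positive constants, which in this section depend on $a$ only.

LEMMA 2.1. (Newman's inequality; Bulinski and Shashkin (2007), Theorem 1.5.3) *Let $Y_0,\dots,Y_m$ be associated and square integrable. If $g$ is Lipschitz with constant $1$ and $G$ is Lipschitz with constant $\lambda$ in each coordinate, then*

$$|\mathrm{Cov}(g(Y_0),G(Y_1,\dots,Y_m))|\le\lambda\sum_{k=1}^m\mathrm{Cov}(Y_0,Y_k).$$

We use the tent functions $\psi_{x,w}(y)=(1-|y-x|/w)_+$. Their integral, in $x$ or in $y$, equals $w$.

LEMMA 2.2. *Let $B$ be a finite set of indices and $j\notin B$. Let $G_x$ be a bounded function of $(X_k,k\in B)$, depending measurably on $x$ and Lipschitz with constant $\lambda$ in each coordinate. Then*

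$$\int|\mathrm{Cov}(\psi_{x,w}(X_j),G_x)|\,dx\le2\lambda\sum_{k\in B}\rho_{|k-j|}.$$

PROOF. We have $\psi_{x,w}=1-|\phi_x|$, where $\phi_x(y)=\max\{-1,\min(1,(y-x)/w)\}$ is nondecreasing. By Lemma 2.1 with $Y_0=\phi_x(X_j)$, the integrand is at most $\lambda\sum_{k\in B}\mathrm{Cov}(\phi_x(X_j),X_k)$. Now $\int\{\phi_x(y)-\phi_x(0)\}dx=2y$, with an integrand of constant sign, so Fubini's theorem gives the result. ∎

Put $Z=Z_n(x,w)=\sum_{j=1}^n\psi_{x,w}(X_j)$ and $\mu=EZ$, so that $\mu\le nw$. Define

$$D_\varepsilon(n,w)=\frac1{nw}\int E\big[\max(Z,\mu);\,|Z-\mu|\ge\varepsilon nw\big]\,dx$$

and, for positive real $b,A,w$,

$$T(b,A,w)=\Pr\big[\#\{k:|k|<b,\ |X_k-X_0|\le w\}\ge A\big].$$

The first quantity measures deviations. The second is the probability that a given observation belongs to a cluster. The next two lemmas bound each in terms of the other. The first adapts the tail recursion known for bounded size-bias couplings (Arratia and Baxendale (2015)).

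LEMMA 2.3. *Let $0<\varepsilon\le1$, $\theta=1/(1+\varepsilon/2)$ and $\Delta_i=\varepsilon nw/(8i^2)$. For any positive numbers $b_i$,*

$$D_\varepsilon(n,w)\le2\sum_{i\ge1}\theta^{i-1}\Big\{T(b_i,\Delta_i,2w)+\frac4{\Delta_iw^2}\sum_{b_i\le k<n}\rho_k\Big\}.\tag{2.1}$$

PROOF. Fix $i$ and a level $t=t(x)$, and write $\psi_j=\psi_{x,w}(X_j)$. Split $Z=Z_j'+Z_j''$, where $Z_j'$ contains the terms $\psi_k$ with $|k-j|<b_i$. Let $\chi$ be $0$ up to $t-2\Delta_i$, $1$ from $t-\Delta_i$ on, and linear in between. Then

$$1\{Z\ge t\}\le\chi(Z_j'')+1\{Z_j'>\Delta_i\},\qquad 1-\chi(Z_j'')\le1\{Z\le t\}+1\{Z_j'>\Delta_i\}.$$

Multiply by $\psi_j$, take expectations and sum over $j$. Since $Z_j''\le Z$, we get

$$E[Z;Z\ge t]\le\mu\Pr[Z\ge t-2\Delta_i]+e_i,\tag{2.2}$$

$$\mu\Pr[Z\le t-2\Delta_i]\le E[Z;Z\le t]+e_i,\tag{2.3}$$

where

$$e_i=\sum_jE[\psi_j;Z_j'>\Delta_i]+\sum_j|\mathrm{Cov}(\psi_j,\chi(Z_j''))|.$$

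If $\psi_j>0$ and $Z_j'>\Delta_i$, then at least $\Delta_i$ indices $k$ with $|k-j|<b_i$ satisfy $|X_k-X_j|\le2w$. This last event does not involve $x$. Applying Lemma 2.2 with $\lambda=1/(\Delta_iw)$ to the second sum, we see that $(nw)^{-1}\int e_i\,dx$ is at most the expression in braces in (2.1), whatever the level $t(x)$.

Note that $2\sum\Delta_i\le\varepsilon nw/2$. For the upper tail take $t_0=\mu+\varepsilon nw$ and $t_i=t_{i-1}-2\Delta_i$. Then $\mu\le\theta t_i$, and (2.2) gives

$$E[Z;Z\ge t_{i-1}]\le\theta E[Z;Z\ge t_i]+e_i.$$

For the lower tail take $t_0=\mu-\varepsilon nw$ and $t_i=t_{i-1}+2\Delta_i$. Then $t_i\le\theta\mu$, and (2.3) gives

$$\mu\Pr[Z\le t_{i-1}]\le\theta\mu\Pr[Z\le t_i]+e_i.$$

Iterate both inequalities, add them, and integrate over $x$. ∎

For positive integers $n$, let $Q(n,A)=T(n,A,A/(48n))$. This vanishes when $A\ge2n$.

LEMMA 2.4. (i) *$Q(n,A)\le8D_1(3n,A/(12n))$.*

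(ii) *Let $B$ be $\{\ell,\dots,2\ell-1\}$ or its reflection about $0$. For all $A,s>0$,*

$$\Pr\big[\#\{k\in B:|X_k-X_0|\le s\}\ge A\big]\le\frac{16\ell s}{A}\,T(\ell,A/4,8s)+\frac2{As^2}\sum_{\ell\le k<2\ell}\rho_k.$$

PROOF. (i) Let $w=A/(48n)$ and $Z=Z_{3n}(x,4w)$, so that $\mu\le12nw=A/4$. Take $n<j\le2n$, and suppose that at least $A$ indices $k$ with $|k-j|<n$ satisfy $|X_k-X_j|\le w$. Then, for $|x-X_j|\le w$, we have $Z\ge A/2$ and $\psi_{x,4w}(X_j)\ge3/4$. Summing over $j$,

$$12nw\,D_1(3n,4w)\ge\int E[Z;Z\ge A/2]\,dx\ge\tfrac32nw\,Q(n,A).$$

(ii) Let $Y_x=\sum_{k\in B}\psi_{x,4s}(X_k)$. Let $\chi$ be $0$ up to $A/4$, $1$ from $A/2$ on, and linear in between. On the event in question, $\chi(Y_x)=1$ whenever $|x-X_0|\le s$. By Lemma 2.2 with $\lambda=1/(As)$, its probability is therefore at most

$$\frac1s\int E[\psi_{x,s}(X_0)\chi(Y_x)]\,dx\le\int\Pr[Y_x\ge A/4]\,dx+\frac2{As^2}\sum_{\ell\le k<2\ell}\rho_k.$$

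If $\psi_{x,4s}(X_k)>0$ and $Y_x\ge A/4$, then at least $A/4$ observations indexed by $B$ lie within $8s$ of $X_k$. Hence

$$\int\Pr[Y_x\ge A/4]\,dx\le\frac4A\sum_{k\in B}\int E[\psi_{x,4s}(X_k);Y_x\ge A/4]\,dx\le\frac{16\ell s}A\,T(\ell,A/4,8s).\qquad∎$$

Now assume that $\sum k^{a-1}\rho_k<\infty$ for some $a>0$, $a\ne3$. Put $\sigma=|a-3|/2$ and $p=3+3\sigma$. The covariances need not be monotone, so we replace them by an envelope of the kind used in harmonic analysis (Tao (2001)):

$$\kappa(t)=\min(t,1/t)^\sigma+\sum_{k\ge1}k^{a-1}\rho_k\min(t/k,k/t)^\sigma,\qquad V(t)=t^{3-a}\kappa(t),\qquad t>0.$$

Directly from the definition,

$$\kappa(t')\le\kappa(t)\max(t/t',t'/t)^\sigma,\qquad\sum_{j\ge0}\kappa(q^j)<\infty\quad(q>1),\tag{2.4}$$

$$\sum_{t\le k<2t}\rho_k\le c\,t^{-2}V(t).\tag{2.5}$$

For $t\le t'$, the ratio $V(t')/V(t)$ if $a<3$, and its reciprocal if $a>3$, lies between $(t'/t)^\sigma$ and $(t'/t)^{3\sigma}$. For $n\ge1$ and $A>0$ define

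$$\Phi(n,A)=\begin{cases}A^{-3}V(n),&a<3,\\ A^{-3}V(A),&a>3.\end{cases}$$

This function is nondecreasing in $n$ and decreasing in $A$. The bounds on the ratio, together with $V(1)\ge1$, give

$$\Phi(n,A')\le(A/A')^p\,\Phi(n,A)\ \ (A'\le A),\qquad\Phi(3n,A)\le c\,\Phi(n,A),\qquad\Phi(n,16)\ge16^{-p},\tag{2.6}$$

$$A^{-3}V(\ell)\le c\,m^{-\sigma}\Phi(n,A)\qquad\text{if }1\le m\le\min(n/\ell,\,16\ell/A).\tag{2.7}$$

THEOREM 2.1. *Suppose that $\sum k^{a-1}\rho_k<\infty$ with $a>0$, $a\neq3$. For $0<\varepsilon\le1$, $0<w\le1$ and $n\ge1$,*

$$\int\Pr\big[|Z_n(x,w)-EZ_n(x,w)|\ge\varepsilon nw\big]\,dx\le c_\varepsilon\Phi(n,nw),$$

*where $c_\varepsilon$ depends only on $a$ and $\varepsilon$.*

PROOF. The left side is at most $D_\varepsilon(n,w)/\varepsilon$, so it is enough to bound $D_\varepsilon$. Fix an integer $N$. Let $H$ be the least constant such that $Q(n,A)\le H\Phi(n,A)$ for all $n\le N$ and $A>0$. It is finite because $Q(n,A)=0$ for $A\ge2n$. We shall bound $H$ independently of $N$.

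*Step 1.* We claim that there is $\delta_0\in(0,1)$, depending only on $a$, such that for $0<\delta\le\delta_0$, $n\ge1$, $0<b\le\min(n,N)$ and $A>0$,

$$T(b,A,\delta A/b)\le c(\delta H+\delta^{-2})\Phi(n,A).\tag{2.8}$$

For $A\le16$ this follows from (2.6). Let $A>16$, and let $\ell$ run over the powers of two with $A/16<\ell<b$. The blocks $\pm\{\ell,\dots,2\ell-1\}$ cover all indices $|k|<b$ except at most $A/4$ of them. Put

$$m_\ell=\min(b/\ell,16\ell/A),\qquad\eta=\frac{\min(1,\sigma)}{2p+6},\qquad\tau=(p+2)\eta.$$

Then $m_\ell\ge1$ and $\sum_\ell m_\ell^{-\eta}\le\Gamma$, where $\Gamma=2/(1-2^{-\eta})$. Set

$$A_\ell=\frac{A\,m_\ell^{-\eta}}{4\Gamma},\qquad s_\ell=\frac{\delta A\,m_\ell^{-\tau}}{\ell}.$$

We have $2\sum A_\ell\le A/2$. Also $s_\ell\ge\delta A/b$, because $\tau\le1$. So on the event defining $T(b,A,\delta A/b)$ there is an $\ell$ for which one of the two blocks contains at least $A_\ell$ indices with $|X_k-X_0|\le s_\ell$. We apply Lemma 2.4(ii) to each block.

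Since $\ell s_\ell/A_\ell=4\Gamma\delta m_\ell^{\eta-\tau}\le4\Gamma\delta$, we can choose $\delta_0$ so that $8s_\ell\le(A_\ell/4)/(48\ell)$. By (2.6), the first term in Lemma 2.4(ii) is then at most

$$c\,\delta m_\ell^{\eta-\tau}Q(\ell,A_\ell/4)\le c\,\delta Hm_\ell^{\eta-\tau+p\eta}\Phi(n,A)=c\,\delta Hm_\ell^{-\eta}\Phi(n,A).$$

By (2.5), (2.7) and the inequality $2\eta+2\tau\le\sigma$, the second term is at most

$$c\,\delta^{-2}m_\ell^{\eta+2\tau}A^{-3}V(\ell)\le c\,\delta^{-2}m_\ell^{-\eta}\Phi(n,A).$$

Summation over $\ell$ proves (2.8).

*Step 2.* Let $n\le3N$ and $w\le1$. In Lemma 2.3 choose

$$b_i=\frac{\delta\Delta_i}{2w}=\frac{\delta\varepsilon n}{16i^2}\le\min(n,N).$$

By (2.8) and (2.6),

$$T(b_i,\Delta_i,2w)\le c(\delta H+\delta^{-2})(i^2/\varepsilon)^p\Phi(n,nw).$$

Splitting $[b_i,n)$ into dyadic ranges and using (2.5), we find

$$\sum_{b_i\le k<n}\rho_k\le c(n/b_i)^{p-1}n^{-2}V(n).$$

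Hence, by (2.7) with $\ell=n$, $m=1$ and $A=nw$,

$$\frac4{\Delta_iw^2}\sum_{b_i\le k<n}\rho_k\le c\,\delta^{1-p}(i^2/\varepsilon)^p\Phi(n,nw).$$

As $\sum_i\theta^ii^{2p}<\infty$, it follows that

$$D_\varepsilon(n,w)\le c_\varepsilon(\delta H+\delta^{-p})\Phi(n,nw).\tag{2.9}$$

*Step 3.* Let $n\le N$ and $A<2n$. Lemma 2.4(i), (2.9) and (2.6) give

$$Q(n,A)\le c_1(\delta H+\delta^{-p})\Phi(n,A),$$

with $c_1$ depending only on $a$. Thus $H\le c_1(\delta H+\delta^{-p})$. Taking $\delta=\min\{\delta_0,1/(2c_1)\}$, we obtain $H\le2c_1\delta^{-p}$ for every $N$. Insert this in (2.9). ∎

## 3. Sets of divergence of the density estimator

The following conditions will be used.

(A) $K$ is a probability density, Riemann integrable on bounded intervals, and $K(u)\le c/(1+u^2)$.

(B$_a$) $\sum_{k\ge1}k^{a-1}\rho_k<\infty$, where $a>0$.

(C) $f$ is bounded, vanishes outside $[0,1]$, and is continuous and positive on $(0,1)$.

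(D) $n^\beta h_n$ is bounded away from $0$ and $\infty$, where $0<\beta<1$.

Constants may now depend on $K$, $f$ and the bandwidth sequence. The number $d$ is always given by (1.1).

Call a set *$d$-null* if, for every $\varepsilon>0$, it can be covered by countably many intervals $U$ with $0<|U|\le\varepsilon$ and $\sum|U|^d\le\varepsilon$. For $d>0$ these are the sets of $d$-dimensional Hausdorff measure zero. Every subset of the line is $d$-null when $d>1$, and only the empty set is when $d\le0$.

### 3.1 *Strong consistency of $f_n(x)$ outside a null set*

THEOREM 3.1. *Let $\{X_n\}$ be stationary and associated, with finite variance and a bounded density. Assume* (A), (D) *and* (B$_a$) *with $a\ne3$.*

(i) *There is a nonrandom $d$-null set such that $f_n(x)-Ef_n(x)\to0$ a.s. for each $x$ outside it.*

(ii) *Almost surely, the random set of all $x$ at which $f_n(x)-Ef_n(x)\not\to0$ is $d$-null.*

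PROOF. After a change of scale we may assume that $f\le1$.

*Step 1.* Fix $\varepsilon\in\{1,1/2,1/3,\dots\}$. Let $n_j=\lceil(1+\varepsilon)^j\rceil$, and let $W_j$ be the set of integer powers of two in $[\varepsilon n_j^{-\beta},1]$. For $w\in W_j$ put

$$\pi_{j,w}(z)=\Pr\big[|Z_{n_j}(z,w)-EZ_{n_j}(z,w)|\ge\varepsilon n_jw\big].$$

By averaging over translations, we can choose a translate $\Lambda_{j,w}$ of $w\mathbb Z$ such that

$$\sum_{z\in\Lambda_{j,w}}\pi_{j,w}(z)\le w^{-1}\int\pi_{j,w}(z)\,dz.$$

Call a triple $(j,w,z)$, with $w\in W_j$ and $z\in\Lambda_{j,w}$, *bad* if the event defining $\pi_{j,w}(z)$ occurs.

By (1.1), $w^{d-1}\Phi(n,nw)$ equals $n^{-a}w^{-a/\beta}\kappa(n)$ if $a<3$, and $n^{-a}w^{-a/\beta}\kappa(nw)$ if $a>3$. Take $n=n_j$ and sum over $w\in W_j$. In the first case the sum is $O(\kappa(n_j))$. In the second it is $O(\kappa(n_j^{1-\beta}))$, by (2.4) and because $\sigma<a/\beta$. Both bounds are summable in $j$, again by (2.4). Theorem 2.1 therefore yields

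$$\sum_{(j,w,z)}w^d\,\pi_{j,w}(z)<\infty.\tag{3.1}$$

*Step 2.* For a given realization, call $x$ *regular* if, for every $\varepsilon$ as above and every positive integer $R$, only finitely many bad triples satisfy $|x-z|\le Rw$.

If $d\le0$, then $w^d\ge1$. By (3.1) and the Borel–Cantelli lemma, almost surely all points are regular.

Let $d>0$, and fix $\varepsilon$ and $R$. By (3.1), the sum of $(2Rw)^d$ over the bad triples is a.s. finite. The points lying in infinitely many of the corresponding intervals $[z-Rw,z+Rw]$ then form a $d$-null set. Hence the set of irregular points is a.s. $d$-null.

Consider also the Borel function

$$\Pi(x)=\sum_{(j,w,z)}\pi_{j,w}(z)1\{|x-z|\le Rw\}.$$

Suppose that $\{\Pi=\infty\}$ is not $d$-null. By Frostman's lemma (Mattila (1995), Theorem 8.8), it carries a nonzero measure giving mass at most $|U|^d$ to each interval $U$. But $\Pi$ is integrable with respect to such a measure by (3.1), a contradiction. Take the union of the sets $\{\Pi=\infty\}$ over $\varepsilon$ and $R$. It is nonrandom and $d$-null, and each point outside it is a.s. regular.

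*Step 3.* It remains to prove convergence at a regular point $x$. Let $N_n(J)$ be the number of $X_1,\dots,X_n$ in a bounded interval $J$. Let $n_j\le n\le n_{j+1}$ and $w\in W_j$. Suppose that no triple $(j,w,z)$ or $(j+1,w,z)$ with $z$ within distance $w$ of $J$ is bad.

The tents $\psi_{z,w}$ centred on a translate of $w\mathbb Z$ add up to one. So $1_J$ lies between the sum of the tents supported in $J$ and the sum of those centred within $w$ of $J$. Each sum has at most $|J|/w+3$ terms, and its expectation at $X_1$ is within $4w$ of $\Pr[X_1\in J]$. Consequently

$$n_j\{\Pr[X_1\in J]-\varepsilon|J|-7w\}\le N_n(J)\le n_{j+1}\{\Pr[X_1\in J]+\varepsilon|J|+7w\}.$$

For large $j$ we have $n_{j+1}\le(1+2\varepsilon)n_j$. Thus, with an absolute constant $c$,

$$|N_n(J)-EN_n(J)|\le c\,n(\varepsilon|J|+w).\tag{3.2}$$

Let $\nu_n$ put mass $1/(nh_n)$ at each point $(x-X_k)/h_n$, $1\le k\le n$. Then $f_n(x)=\int K\,d\nu_n$, and $E\nu_n$ has a density bounded by one.

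First take $w=\min W_j$, which is of order $\varepsilon h_n$. For a fixed bounded interval $I$, regularity shows that (3.2) applies to $J=x-h_nI$ for all large $n$. Therefore

$$\limsup_n|\nu_n(I)-E\nu_n(I)|\le c\,\varepsilon(|I|+1).$$

Since $\varepsilon$ can be taken arbitrarily small, the limit is zero. Squeezing $K$ between step functions, we get $\int_{[-t,t]}K\,d(\nu_n-E\nu_n)\to0$ for every $t$.

Next take $\varepsilon=1$ and $J=[x-w,x+w]$. For large $n$, (3.2) gives $N_n(J)\le c\,nw$ for all $w\in W_j$ at once. This bound is trivial for $w>1$. Hence, for large $n$, $\nu_n([-t,t])\le ct$ for all $t\ge1$. By (A), the integrals of $K$ over $\{|u|>t\}$ with respect to $\nu_n$ and $E\nu_n$ are at most $c/t$. Letting $t\to\infty$ completes the proof. ∎

### 3.2 *Divergence of $f_n(x)$ on a prescribed null set*

THEOREM 3.2. *Assume* (A), (C) *and* (D), *let $a>0$, and let $S\subset(0,1)$ be $d$-null. There is a stationary associated sequence with density $f$, satisfying* (B$_a$), *such that for every $x\in S$ the estimator $f_n(x)$ tends to $0$ in probability along a subsequence depending on $x$. In particular, for every $x\in S$,*

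$$\liminf_{n\to\infty}f_n(x)=0\qquad a.s.$$

The proof uses one model for $a\le3$ and another for $a>3$. In both, $X_j$ is a nondecreasing function of independent variables, and the construction commutes with the shift in $j$. Both sequences are therefore stationary and associated (Esary *et al.* (1967)). Put $M=\sup f$.

*The switching model.* We generate $X_j$ one binary digit at a time, using switches that change slowly with $j$. To each half-open dyadic interval $J\subset[0,1)$ assign a positive integer $L(J)$. Let $p_J$ be the conditional probability under $f$ of the right half of $J$, given $J$. Take independent Bernoulli variables $\zeta_{J,m}$, $m\in\mathbb Z$, with means $p_J^{1/L(J)}$, and put

$$\xi_{J,j}=\prod_{j-L(J)<m\le j}\zeta_{J,m}.$$

Starting from $[0,1)$, pass from $J$ to its right half if $\xi_{J,j}=1$ and to its left half otherwise. Let $X_j$ be the point to which this path shrinks. It is nondecreasing in the switches. For fixed $j$ the switches are independent with means $p_J$, so $X_j$ has density $f$.

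LEMMA 3.1. *In the switching model:*

(i) *$\rho_k\le M^2\sum_{J:L(J)>k}|J|^4$ for $k\ge1$.*

(ii) *Suppose that a dyadic interval $J_0$ is strictly contained in $i$ dyadic intervals $J$ with $L(J)\ge2n$ and $1/3\le p_J\le2/3$. Then $\Pr[N_n(J_0)>0]\le(8/9)^i$.*

PROOF. (i) Let $\mathcal J$ consist of the maximal dyadic intervals with $L(J)>k$. Let $\mathcal G$ be generated by the switches of the intervals not contained in any member of $\mathcal J$. These switches at time $0$ are independent of these switches at time $k$. Hence $E[X_0|\mathcal G]$ and $E[X_k|\mathcal G]$ are independent, and

$$\rho_k=E\,\mathrm{Cov}(X_0,X_k|\mathcal G).$$

The conditional covariance vanishes unless both paths enter the same $J\in\mathcal J$. For a given $J$ this has probability $\Pr[X_0\in J]^2\le M^2|J|^2$, and the conditional covariance is then at most $|J|^2$.

(ii) The switch of each such $J$ equals $1$ at all times $1,\dots,n$ with probability at least $p_J^2\ge1/9$. The products $\xi_{J,1},\dots,\xi_{J,n}$ share at least $L(J)/2$ factors, so they all equal $0$ with probability at least $1-p_J^{1/2}\ge1/9$. Thus each of $i$ independent switches has probability at least $1/9$ of keeping all $n$ paths out of $J_0$. ∎

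*The shock model.* This is the model of Marshall and Olkin (1967), with the number of components struck by a shock depending on the age at which it arrives. Let $L$ be a measurable function from $(0,1)$ to the positive integers. Take independent variables $T_{l,m}\in(0,1]$, for $l\ge1$ and $m\in\mathbb Z$, with

$$\Pr[T_{l,m}>t]=\exp\Big\{-\frac1l\int_0^tr(y)1\{L(y)=l\}\,dy\Big\},\qquad0\le t<1.$$

Put

$$X_j=\inf\{T_{l,m}:l\ge1,\ j-l<m\le j\}.$$

For $t<1$, a.s. only finitely many of these variables are at most $t$, and

$$\Pr[X_j>t]=\exp\Big\{-\int_0^tr(y)\,dy\Big\}=\bar F(t).$$

So $X_j$ has density $f$, and the infimum is a.s. attained. On $(0,1)$, the density of $T_{l,m}$ vanishes off $\{L=l\}$ and lies between $f/l$ and $r/l$ on that set.

LEMMA 3.2. *In the shock model:*

(i) *$\rho_k\le M\,|\{L>k\}|$ for $k\ge1$, where $|\cdot|$ is Lebesgue measure.*

(ii) *If $L\ge l_0$ a.e. on an interval $J\subset(0,1)$, then $\Pr[N_n(J)>0]\le(1+n/l_0)\int_Jr$.*

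PROOF. (i) Define $X_0'$ like $X_0$, but using only $l\le k$. Then $X_0'$ is independent of $X_k$. Moreover, a.s., $X_0'\neq X_0$ implies $L(X_0)>k$. Hence

$$\rho_k=\mathrm{Cov}(X_0-X_0',X_k)\le\Pr[L(X_0)>k].$$

(ii) For each $l$, fewer than $n+l$ of the variables $T_{l,m}$ enter $X_1,\dots,X_n$. Each falls in $J$ with probability at most $l^{-1}\int_{J\cap\{L=l\}}r$. Sum over $l\ge l_0$. ∎

PROOF OF THEOREM 3.2. For each $i\ge1$, cover $S$ by a family $\mathcal U_i$ of intervals with

$$|U|\le4^{-i},\qquad\sum_{U\in\mathcal U_i}|U|^d\le2^{-6i}.$$

For $U\in\mathcal U_i$, let $n(U)=\lceil|U|^{-1/\beta}\rceil$, and let $U^*$ be the set of points within distance $i|U|$ of $U$. For $x\in S$, choose $U_i\in\mathcal U_i$ containing $x$, and put

$$n_i=n(U_i),\qquad I_i=\big[x-i|U_i|,\ x+i|U_i|\big]\subset U_i^*.$$

It suffices to construct one sequence with density $f$ satisfying (B$_a$) such that, for every $x\in S$,

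$$\Pr[N_{n_i}(I_i)>0]\to0\qquad\text{as }i\to\infty.\tag{3.3}$$

Indeed, $n_i\to\infty$ and $h_{n_i}\le c|U_i|$. So the observations outside $I_i$ contribute to $f_{n_i}(x)$ a nonnegative term with mean at most $M\int_{|u|>i/c}K(u)\,du$, which tends to zero.

*Case $a\le3$.* Here $d=4-a/\beta$, and we use the switching model. For $U\in\mathcal U_i$, let $\lambda$ be the power of two with $i|U|\le\lambda<2i|U|$. Assign the number $2n(U)$ to each dyadic interval of length $2\lambda,4\lambda,\dots,2^i\lambda$ that meets $U^*$. There are at most three of each length. The sum of $(2n(U))^a|J|^4$ over all assignments is at most

$$c\sum_i(2^ii)^4\sum_{U\in\mathcal U_i}|U|^{4-a/\beta}<\infty.$$

In particular, the numbers assigned to any one interval $J$ are bounded. Let $L(J)$ be the largest of them, or $1$ if there is none. By Lemma 3.1(i),

$$\sum_kk^{a-1}\rho_k\le c\sum_{J:L(J)>1}L(J)^a|J|^4<\infty.$$

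The interval $I_i$ meets at most three dyadic intervals of the length $\lambda$ belonging to $U_i$. The $i$ nearest ancestors of each of them have $L(J)\ge2n_i$. These ancestors shrink to $x$ as $i\to\infty$, so by (C) they all have $p_J\in[1/3,2/3]$ for large $i$. Lemma 3.1(ii) bounds the probability in (3.3) by $3(8/9)^i$.

*Case $a>3$.* Here $d=1+a-a/\beta$, and we use the shock model. For $U\in\mathcal U_i$, assign the number $\lceil i^2n(U)|U|\rceil$ to every point of $U^*$. Let $L(y)$ be the supremum of the numbers assigned to $y$, or $1$ if there is none. Then

$$\int_0^1L(y)^a\,dy\le1+c\sum_ii^{2a+1}\sum_{U\in\mathcal U_i}|U|^{1+a-a/\beta}<\infty.$$

Redefine $L$ as $1$ on the Lebesgue null set where it is infinite. Lemma 3.2(i) gives (B$_a$). Since $r$ is bounded near $x$, Lemma 3.2(ii) shows that the probability in (3.3) is $O(i|U_i|+1/i)$, which tends to zero. ∎

COROLLARY 3.1. *Assume* (A), (C) *and* (D), *and let $a>0$, $a\ne3$. For $S\subset(0,1)$ the following are equivalent.*

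(i) *For some stationary associated sequence with density $f$ satisfying* (B$_a$), *$f_n(x)$ is strongly consistent at no point of $S$.*

(ii) *For some such sequence, $f_n(x)$ is weakly consistent at no point of $S$.*

(iii) *$S$ is $d$-null.*

PROOF. Under (C), $Ef_n(x)\to f(x)>0$ on $(0,1)$. So (i) implies (iii) by Theorem 3.1, and (iii) implies (ii) by Theorem 3.2. Clearly (ii) implies (i). ∎

COROLLARY 3.2. *Assume* (A), (C) *and* (D). *Let $a>0$, the value $3$ being allowed, and suppose that $0<d\le1$. Among stationary associated sequences with density $f$ satisfying* (B$_a$), *the largest Hausdorff dimension of the set of points of $(0,1)$ where $f_n(x)$ is not strongly consistent equals $d$. The same is true with $\rho_k=O(k^{-a})$ in place of* (B$_a$).

PROOF. Either condition implies (B$_{a'}$) for $0<a'<a$. Apply Theorem 3.1 and let $a'\uparrow a$ to get the upper bound.

For the lower bound, apply Theorem 3.2 to a countable union of Cantor sets whose dimensions increase strictly to $d$. This union is $d$-null and has dimension $d$. The bounds for $\rho_k$ in Lemmas 3.1 and 3.2 are nonincreasing in $k$, and were shown to be summable against $k^{a-1}$. They are therefore $O(k^{-a})$. ∎

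*Remark 3.1.* For $a=3$ and $d<0$, the same limiting argument shows that there are no exceptional points, and for $d=0$ that they form a set of dimension zero. What we leave undecided at $a=3$ is whether a set of dimension exactly $d$ which is not $d$-null can be exceptional.

### 3.3 *Variance of $f_n(x)$ under exponential decay*

If $\rho_k$ decays exponentially, then (B$_a$) holds for every $a$, and $d<0$ for large $a$. Under (A), (C) and (D), strong consistency then holds throughout $(0,1)$. Exceptional points reappear when we look at the variance. Condition (D) is not needed here.

THEOREM 3.3. *Let $K$ be Lipschitz and satisfy* (A), *let $f$ satisfy* (C), *and let $\alpha>0$.*

(i) *If a stationary associated sequence has density $f$ and $\rho_k=O(e^{-\alpha k})$, then for Lebesgue almost every $x$ we have $\operatorname{Var}f_n(x)=O(1/(nh_n))$ for every sequence $h_n\to0$.*

(ii) *For every Lebesgue null set $S\subset(0,1)$ there is such a sequence with $nh_n\operatorname{Var}f_n(x)\to\infty$ for every $x\in S$ and every sequence $h_n\to0$.*

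PROOF. Write $h=h_n$, $g(y)=K((x-y)/h)$ and $g_k=g(X_k)$.

(i) Rescale so that $f\le1$. By Lemma 2.2, for $k\ge1$ and $s>0$,

$$\Pr[|X_k-X_0|\le s]\le\frac2s\int E[\psi_{z,s}(X_0)\psi_{z,4s}(X_k)]\,dz\le8s+\rho_k/s^2.$$

Hence the function

$$v(y)=f(y)\sum_{k\ge1}\Pr\big[|X_k-X_0|\le k^{-2}\,\big|\,X_0=y\big]$$

is integrable, and its Hardy–Littlewood maximal function $v^*$ is finite almost everywhere. Integrable weights play a similar role in Viennet (1997).

Let $k\le h^{-1/4}$. If $|X_k-X_0|>k^{-2}$, then one of the two observations is at distance at least $\sqrt h/2$ from $x$. By (A), $g_0g_k\le ch(g_0+g_k)$ in that case. Since $Eg_0\le h$, it follows that

$$\sum_{1\le k\le h^{-1/4}}Eg_0g_k\le c\int g(y)v(y)\,dy+ch^{7/4}\le ch\{v^*(x)+1\}.$$

By Lemma 2.1,

$$\sum_{k>h^{-1/4}}|\mathrm{Cov}(g_0,g_k)|\le ch^{-2}\sum_{k>h^{-1/4}}\rho_k=o(h).$$

Also $Eg_0^2\le ch$. Thus $\operatorname{Var}(g_1+\dots+g_n)=O(nh)$ wherever $v^*(x)<\infty$.

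(ii) Choose open sets $(0,1)\supset G_1\supset G_2\supset\dots\supset S$ with $|G_l|\le e^{-\alpha l}$. Use the shock model with $L(y)=\max\{l:y\in G_l\}$, putting $L(y)=1$ where this maximum does not exist. Lemma 3.2(i) gives $\rho_k\le Me^{-\alpha k}$.

Fix $x\in S$ and $x'\in(x,1)$. Choose $\gamma>0$ so that the bounded set $\{K\ge\gamma\}$ has positive measure. The set $\Omega_h=\{g\ge\gamma\}$ has measure proportional to $h$ and shrinks to $x$. The essential infimum $l_h$ of $L$ on $\Omega_h$ therefore tends to infinity.

Suppose that $T_{l,m}$ enters $X_j$, and let $Y$ be the infimum of the other variables entering $X_j$. The law of $Y$ depends only on $l$. Its survival function is at least $\bar F$, and its density on $(0,1)$ is at most $r$. Put $u_l(t)=Eg(\min(t,Y))$. For small $h$, uniformly in $l$,

$$u_l(t)\ge\gamma\bar F(x')\quad(t\in\Omega_h),\qquad u_l(t)=O(h)\quad(t>x').$$

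Now $\Pr[T_{l,m}>x']\ge\bar F(x')$. Comparing $T_{l,m}$ with an independent copy, we obtain

$$\operatorname{Var}u_l(T_{l,m})\ge c_x\Pr[T_{l,m}\in\Omega_h]\ge\frac{c_x}l\int_{\Omega_h\cap\{L=l\}}f$$

for small $h$, where $c_x>0$ does not depend on $l$ or $h$.

Let $e_{l,m}$ be the number of $X_1,\dots,X_n$ that $T_{l,m}$ enters. For fixed $l$, these numbers add up to $nl$, and fewer than $n+l$ of them are nonzero. Hence $\sum_me_{l,m}^2\ge n^2l^2/(n+l)$. The centred conditional expectations of $g_1+\dots+g_n$ given the individual $T_{l,m}$ are its projections on mutually orthogonal subspaces. Therefore

$$\operatorname{Var}(g_1+\dots+g_n)\ge\sum_{l,m}e_{l,m}^2\operatorname{Var}u_l(T_{l,m})\ge c_x\frac{n^2l_h}{n+l_h}\int_{\Omega_h}f.$$

After division by $nh$, the right side is at least a positive multiple of $\min(n,l_h)$, which tends to infinity. ∎

*Remark 3.2.* Suppose in addition that $K$ is symmetric with finite second moment and that $f$ is twice continuously differentiable on $(0,1)$. The bias is then $\frac12h_n^2f''(x)\int u^2K(u)\,du+o(h_n^2)$. By (i), the choice $h_n=n^{-1/5}$ proposed by Bagai and Prakasa Rao (1995) gives mean square error $O(n^{-4/5})$ at almost every point. For the sequence in (ii), no choice of $h_n\to0$ gives this order at any $x\in S$ with $f''(x)\neq0$.

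## 4. Sets of divergence of the failure rate estimator

Put $r_n(x)=0$ when $\bar F_n(x)=0$. The denominator of $r_n$ creates no exceptional points. This follows from the Glivenko–Cantelli theorem of Yu (1993), and also from the estimates above.

LEMMA 4.1. *Let $\{X_n\}$ be stationary and associated, and satisfy* (C) *and* (B$_a$) *for some $a>0$. Almost surely, $\bar F_n(x)\to\bar F(x)$ for all $x\in(0,1)$.*

PROOF. Decreasing $a$ if necessary, assume that $a\ne3$. Take any $\beta\in(0,1)$ and use the notation of the proof of Theorem 3.1. By (3.1), almost surely, for each $\varepsilon$ and each fixed $w$ only finitely many triples are bad. Then (3.2) gives

$$\limsup_n|N_n(J)/n-\Pr[X_1\in J]|\le c(\varepsilon|J|+w)$$

for all bounded intervals $J$. Let $\varepsilon$ and $w$ tend to zero, and take $J=(x,1]$. ∎

THEOREM 4.1. *Assume* (A), (C) *and* (D), *and let $a>0$.*

(i) *Let $a\neq3$. For every stationary associated sequence with density $f$ satisfying* (B$_a$), *we have $r_n(x)\to r(x)$ a.s. for each $x\in(0,1)$ outside a nonrandom $d$-null set. Moreover, the random set of $x\in(0,1)$ at which $r_n(x)\not\to r(x)$ is a.s. $d$-null.*

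(ii) *For every $d$-null set $S\subset(0,1)$ there is a stationary associated sequence with density $f$ satisfying* (B$_a$) *such that, at each $x\in S$, $r_n(x)$ is not weakly consistent and $\liminf_nr_n(x)=0<r(x)$ a.s.*

*In particular, Corollaries 3.1 and 3.2 remain true with $r_n$ in place of $f_n$.*

PROOF. Under (C), $\bar F>0$ on $(0,1)$. On the event of Lemma 4.1, for every $x\in(0,1)$, $r_n(x)\to r(x)$ if and only if $f_n(x)\to f(x)$. So (i) follows from Theorem 3.1. By the same lemma, if $f_n(x)\to0$ in probability along a subsequence, then so does $r_n(x)$. Hence (ii) follows from Theorem 3.2. ∎
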